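# Minimax rates for nonlinear structured latent factor models with unknown smooth links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factor model $Y_{ij}=f_j(a_j^\top x_i)+\varepsilon_{ij}$, in which each of $J$ manifest variables has its own unknown link, and ask how large $J$ must be relative to the number $N$ of individuals. The $K\ge2$ factors have an unknown density on a ball, and the noise is Gaussian with an unknown common variance. The links need not be monotone and have Hölder smoothness $\beta>K+2$. We assume nondegeneracy and cross-loading conditions, and let $J$ lie between $K+2$ and a power of $N$. We prove that the minimax error for the loading directions is $O(N^{-1/2})$ if and only if $J\gtrsim N^{1/\beta}$. We find the exact minimax order for the loadings whenever $J$ grows polynomially, and for the links at every $J$. The link error is $(\log\log N/\log N)^\beta$ for fixed $J$, and it reaches the one-dimensional regression rate exactly when $J\gtrsim N^{2/(2\beta+1)}$. If $J\to\infty$ and $J=o(N^{2\beta/(2\beta+1)})$, the factors of a new individual inside the ball are estimated, up to an affine map, with the same limit law as if all parameters were known.

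## 1 Introduction

Factor analysis explains many measurements by a few latent traits. The loadings say which traits a variable measures, and the link says how it responds to them. Anyone designing a test or questionnaire needs to know how many individuals and variables are required to learn these two things.

For known links the theory is well developed. Chen, Li and Zhang (2020) determined which zero patterns in the loading matrix identify a given factor. Cui and Xu (2026a,b) obtained oracle rates and efficient inference for joint and marginal likelihood estimators. The normal limit for loadings in Cui and Xu (2026b) requires $J\gg\sqrt N$. Cui and Xu (2026c) bounded the ambiguity caused by an unknown factor distribution in binary models. Bonhomme, Jochmans and Weidner (2024) reduced incidental parameter bias to high order in parametric likelihood models.

Less is known when the links are unspecified. Douglas (1997) proved consistency for a single ordinal trait. Peress (2012) showed that traits can be identified in a multidimensional compensatory model with item-specific response curves. Lyu and Fu (2022) studied noiseless mixtures with invertible links. Feng (2023) estimated the mean matrix of a general nonlinear factor model.

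Our starting point is the nonlinear structured latent factor model of Zhang, Wang and Shi (2025). They put Gaussian process priors on variable-specific links and study consistency as $N\to\infty$ with $J$ fixed. In that regime an individual's factors cannot be recovered, because they affect only $J$ noisy numbers. Loadings and links are shared by all individuals, so their recovery remains a meaningful question.

We answer it in the minimax sense. Throughout, the noise is Gaussian, the factors have a density on a ball, the links have smoothness $\beta>K+2$, and nondegeneracy and cross-loading conditions hold. The number $J$ is at least $K+2$ and at most polynomial in $N$. There are three contributions.

First, root-$N$ estimation of the loadings is possible exactly when $J\gtrsim N^{1/\beta}$. This is far below $\sqrt N$, although all links and the factor density are unknown. Second, we find the minimax order for the links at every $J$, with no logarithmic gap. Third, when $J\to\infty$ and $J=o(N^{2\beta/(2\beta+1)})$, not knowing the links costs nothing to first order in scoring a new individual away from the boundary.

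The threshold has a simple explanation. The responses locate an individual to within about $J^{-1/2}$. A link can oscillate at this wavelength with amplitude $J^{-\beta/2}$. Combined with an oscillation of the factor density, this can conceal a rotation of the loading vector of the same size. The main work is to show that nothing larger can be concealed.

Several ingredients are borrowed. Our estimator adapts deconvolved local polynomials (Fan and Truong, 1993; Delaigle, Fan and Carroll, 2009), the variance estimator of Lindsay (1989), the derivative ratios of Horowitz (2001), and average derivatives (Powell, Stock and Stoker, 1989). The regression methods among these observe the covariates, possibly with error, whereas here the latent coordinate system must itself be learned. Oscillating alternatives are standard in deconvolution (see also Genovese et al., 2012), and the $\log\log N$ gain from bounded support appears in Meister (2007).

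Section 2 gives the model, its identifiability and the estimator. Section 3 states the rates, Section 4 gives examples, and Section 5 discusses what remains open. Conditions and proofs are in the Appendix.

## 2 Model description: setup and estimation

### 2.1 The nonlinear structured latent factor model

We observe
$$
Y_{ij}=f_j(a_j^\top x_i)+\varepsilon_{ij},\qquad i\le N,\quad j\le J. \tag{1}
$$
The $x_i\in\mathbb R^K$ are independent with density $p$. The $\varepsilon_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the $x_i$. Write $F_j(x)=f_j(a_j^\top x)$ and $F=(F_1,\dots,F_J)^\top$. Let $\mathcal B_r$ be the closed centered ball of radius $r$ in $\mathbb R^K$, and $\mathcal B=\mathcal B_1$.

The parameter $\theta=((a_j,f_j)_{j\le J},p,\sigma)$ ranges over the set $\Theta_J$ defined by Assumptions A1–A4 of Appendix A.1. In words, they require the following.

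- The $a_j$ are unit vectors. The links are not too flat and have $C^\beta$ norm at most $L$, with $\beta>K+2$.
- The density $p$ is bounded, supported on $\mathcal B$, and bounded below away from the boundary. It need not be continuous.
- Different factor values give different mean responses.
- Near every point, each member of some basis of loading vectors takes part in a cross-loading.

A design matrix $Q=(q_{jk})\in\{0,1\}^{J\times K}$ may force $a_{jk}=0$ whenever $q_{jk}=0$. For $S\subset\{1,\dots,K\}$, let $R_Q(S)$ be the set of $j$ whose row of $Q$ has support $S$. The design is needed only to attach a meaning to a particular factor.

### 2.2 Structural identifiability

The design condition of Chen, Li and Zhang (2020) for factor $k$ is
$$
\{k\}=\bigcap_{S\ni k,\ R_Q(S)\ne\emptyset}S. \tag{2}
$$
Assumption A5 combines (2) with the usual rank condition.

**Theorem 1.** *Suppose $\theta,\tilde\theta\in\Theta_J$ give the same distribution of the responses. Then $\tilde F=F\circ O$ for an orthogonal matrix $O$, so $\tilde a_j=\pm O^\top a_j$ for all $j$. If both parameters satisfy A5 for the same $Q$ and $k$, then $O^\top e_k=\pm e_k$, so factor $k$ is identified up to sign.*

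Zhang, Wang and Shi (2025) consider identifiability after integrating the links against their prior. With fixed unknown links, cross-loadings matter. If every variable measures a single factor, a monotone transformation of a factor can be absorbed by the links and by $p$, changing at most the shape of the support. Assumption A4 rules this out, by a mechanism related to that of Peress (2012).

### 2.3 Estimation of the loadings and the unknown functions

Split the individuals into three nearly equal parts, and let $\mathbb P_2,\mathbb P_3$ denote averages over the second and third. The procedure has one growing tuning parameter, a frequency $\omega$. Its fixed constants and domains are specified in the proofs.

For a polynomial $\psi$ on $\mathbb R^J$ and real $t$, put
$$
H_t\psi(y)=e^{t\Delta/2}\psi(y)=\mathrm E\,\psi(y+\sqrt t\,\xi),\qquad \xi\sim\mathcal N(0,I_J),
$$
where $\sqrt t$ is imaginary for $t<0$. A response vector $Y$ with factor value $x$ satisfies
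$$
\mathrm E\{H_{-v}\psi(Y)\mid x\}=H_{\sigma^2-v}\psi(F(x)). \tag{3}
$$

**Step 1: A rough coordinate system.** On the first part, choose a pilot $\tilde\theta\in\Theta_J$ that matches the empirical mixed moments up to a fixed order and tolerance. Group variables with similar pilot surfaces into a bounded number of parcels, each of size proportional to $J$. Let $Wy$ be the vector of parcel means of $y\in\mathbb R^J$. Choose a polynomial map $\pi$ with $\pi(W\tilde F(x))\approx x$, and put
$$
\Pi(y)=\pi(Wy),\qquad u=\Pi\circ F,\qquad m_j=F_j\circ u^{-1}.
$$
Thus $u(x)$ is an unknown smooth distortion of $x$.

**Step 2: The noise variance.** Let $\mathcal G$ consist of the polynomials on $\mathbb R^K$ of degree at most $\omega$ whose $C^{K+2}([-4,4]^K)$ norm is at most a large constant. Define
$$
\psi_G(y)=\frac1J\sum_j\{y_j-G_j(\Pi(y))\}^2,\qquad \mathrm{RSS}(v)=\min_{G\in\mathcal G^J}\mathbb P_2H_{-v}\psi_G .
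$$
Let $\hat v$ be the smallest $v\in[0,2L^2]$ with $\mathrm{RSS}(v)\le0$, or $2L^2$ if there is none.

**Step 3: Regression in the distorted coordinates.** Let $\mathcal T_n$ be the Chebyshev polynomial of odd degree $n\in[\omega,\omega+2)$. Put
$$
\kappa(t)=\frac{\mathcal T_n(t/4)}{nt/4},\qquad \mathcal K(z)=\omega^K\prod_{k}\kappa(z_k)^{2\lceil2\beta+K\rceil},\qquad U(z)=\big((\omega z)^\gamma\big)_{|\gamma|<\beta},
$$
$$
\hat\Sigma(u_0)=\mathbb P_3H_{-\hat v}\big[(\mathcal KUU^\top)(\Pi(y)-u_0)\big],\qquad
\hat s_j(u_0)=\mathbb P_3H_{-\hat v}\big[y_j(\mathcal KU)(\Pi(y)-u_0)\big].
$$
Let $\hat m_j(u_0)$ be the entry $\gamma=0$ of $\hat\Sigma(u_0)^{-1}\hat s_j(u_0)$.

**Step 4: Removing the distortion.** Cover a central ball by small balls $V_\alpha$. At each center, A4 for the pilot supplies a set $B$ of $K$ variables. For each $k\in B$ it also supplies a variable $j(k)$ that cross-loads on $k$ and on some other $l(k)\in B$. On a cube $I=\prod_{k\in B}I_k$, put $\hat g=\hat m_{j(k)}\circ\hat m_B^{-1}$ and define $\hat\tau_k$ by
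$$
\hat\tau_k'(t)=\int\chi(y_{-k})\,\frac{\partial_k\hat g}{\partial_{l(k)}\hat g}(t,y_{-k})\,dy_{-k},\qquad \int_{I_k}\hat\tau_k=0. \tag{4}
$$
Here $\chi$ is a smooth probability density supported in the interior of $\prod_{l\ne k}I_l$. Match the maps $\hat\Psi_\alpha=(\hat\tau_k\circ\hat m_k)_{k\in B}$ by affine least squares on overlaps, and combine them into $\hat\Psi$ by a partition of unity. Set $\check F_j=\hat m_j\circ\hat\Psi^{-1}$.

**Step 5: Loadings and links.** Let $\hat a_j$ be the unit vector along $\int\check F_j\nabla\chi_j$, where $\chi_j$ is a smooth bump placed where the pilot surface is not flat. Let $\hat f_j(t)$ be the average of $\check F_j$ over a disc centered at $t\hat a_j$ and orthogonal to $\hat a_j$. Put $\hat F_j(z)=\hat f_j(\hat a_j^\top z)$.

If a step is undefined, or $\hat F_j$ is farther than $1/(2L)$ from $\tilde F_j$ in $C^1$ norm, return $(\tilde a_j,\tilde f_j)$ instead.

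## 3 Asymptotic properties

Errors are measured after one change of latent coordinates, common to all variables. Fix $\rho\in[3/4,1)$.

**Definition 1.** An *alignment* is an affine map $Tz=Mz+z_0$ with $\sup_{z\in\mathcal B}\|Tz-Oz\|\le1-\rho$ for some orthogonal $O$. It may depend on the data and on $\theta$. The minimax risks are
$$
\mathcal R_A=\inf_{\hat a}\ \sup_{\theta\in\Theta_J}\ \inf_T\ \max_{j\le J}\ \mathrm E\sin^2\angle(\hat a_j,M^\top a_j),
$$
$$
\mathcal R_f=\inf_{\hat a,\hat f}\ \sup_{\theta\in\Theta_J}\ \inf_T\ \max_{j\le J}\ \mathrm E\int_{\mathcal B_\rho}\{\hat f_j(\hat a_j^\top z)-f_j(a_j^\top Tz)\}^2dz .
$$

Every alignment satisfies $\mathcal B_{2\rho-1}\subset T\mathcal B_\rho\subset\mathcal B$, so only a boundary layer is omitted from $\mathcal R_f$.

Put $\Lambda(\omega)=(1+\omega/J)^\omega$, and define $\omega_A,\omega_f$ by
$$
\omega_A^{2\beta}\Lambda(\omega_A)=N,\qquad \omega_f^{2\beta+1}\Lambda(\omega_f)=N. \tag{5}
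$$
Below, $c$, $C$ and $N_0$ are positive constants depending only on $K,\beta,L,\rho$.

**Theorem 2 (loadings).** *Assume A1–A4, with $K\ge2$ and $\beta>K+2$. For $N\ge N_0$ and $K+2\le J\le N^L$,*
$$
c\,(\omega_A+\log^2N)^{-2\beta}\Big(\frac{\log\omega_A}{\log N}\Big)^6\le\mathcal R_A\le C\,\omega_A^{-2\beta}.
$$
*In particular, $\mathcal R_A\asymp\omega_A^{-2\beta}$ when $J\ge N^\alpha$ for a fixed $\alpha>0$. Along any sequence $J=J_N$ in the stated range,*
$$
\mathcal R_A=O(1/N)\iff\liminf_{N\to\infty}J/N^{1/\beta}>0 .
$$

**Theorem 3 (links).** *Under the conditions of Theorem 2,*
$$
c\,\omega_f^{-2\beta}\le\mathcal R_f\le C\,\omega_f^{-2\beta}.
$$
*In particular, $\mathcal R_f=O(N^{-2\beta/(2\beta+1)})$ if and only if $\liminf J/N^{2/(2\beta+1)}>0$.*

The upper bounds are attained by the estimator of Section 2.3, with $\omega$ a small constant multiple of $\omega_A$ and of $\omega_f$ respectively. The lower bounds use only increasing links, a known $\sigma$, and $J-1$ linear variables with known loadings.

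Now let $Y=F(x)+\varepsilon$ be the response vector of a new individual. Let $\hat z$ minimize $\|Y-\hat F(z)\|$ over $\mathcal B_\rho$, where $\hat F$ is the estimator of Theorem 3. If $\theta$ were known, the Fisher information for $x$ would be
$$
\mathcal I(x)=\sigma^{-2}\sum_jf_j'(a_j^\top x)^2a_ja_j^\top .
$$

**Theorem 4 (factor scores).** *Assume A1–A4, with $K\ge2$ and $\beta>K+2$. Let $J\to\infty$ with $J=o(N^{2\beta/(2\beta+1)})$, and fix $x$ with $\|x\|<2\rho-1$. There is an alignment $T$, not depending on the new individual, such that*
$$
\mathcal I(x)^{1/2}(T\hat z-x)\xrightarrow{d}\mathcal N(0,I_K).
$$
*If A5 holds for factor $k$, one can compute a vector $\hat w$ from $(\hat a_j)$ and $Q$ such that*
$$
\frac{\alpha_1\hat w^\top\hat z+\alpha_0-x_k}{\{\mathcal I(x)^{-1}\}_{kk}^{1/2}}\xrightarrow{d}\mathcal N(0,1),
$$
*where the scale $\alpha_1\ne0$ and the origin $\alpha_0$ do not depend on the new individual.*

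## 4 Examples

Solving (5) gives the following orders.

| Number of variables | Loading error $\mathcal R_A^{1/2}$ | Link error $\mathcal R_f^{1/2}$ |
|---|---|---|
| $J$ fixed | between $(\log N)^{-2\beta-3}$ and $(\log\log N/\log N)^\beta$ | $(\log\log N/\log N)^\beta$ |
| $J\asymp N^\alpha$, $0<\alpha<\frac2{2\beta+1}$ | $(J\log N)^{-\beta/2}$ | $(J\log N)^{-\beta/2}$ |
| $J\asymp N^\alpha$, $\frac2{2\beta+1}\le\alpha<\frac1\beta$ | $(J\log N)^{-\beta/2}$ | $N^{-\beta/(2\beta+1)}$ |
| $J\asymp N^\alpha$, $\alpha\ge\frac1\beta$ | $N^{-1/2}$ | $N^{-\beta/(2\beta+1)}$ |

Suppose the true links are logistic, as in the simulations of Zhang, Wang and Shi (2025), with slopes bounded above and away from zero. Then A3 amounts to a lower bound on the eigenvalues of $J^{-1}\sum_ja_ja_j^\top$. For $K=2$, A4 asks for three loading directions with pairwise angles bounded away from zero, so one cross-loading variable added to a simple structure suffices.

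These links are smooth of every order. Under the remaining assumptions, Theorem 2 therefore gives root-$N$ loadings when $J\asymp N^\alpha$ for any $\alpha>0$, without using the logistic form.

## 5 Discussion

Under A1–A4, a fixed number of variables permits consistent estimation of loadings and links, but only at logarithmic worst-case rates. This limit applies to every estimator, including those based on Gaussian process priors. A small power of $N$ variables restores the usual regression rates.

Some questions remain. Our bounds for the loadings differ by logarithmic factors when $J$ is smaller than every power of $N$. The lower bound for loadings uses a rapidly oscillating factor density, so the threshold may be smaller for smooth densities. The condition $\beta>K+2$ controls second-order remainders, and we do not claim that it is necessary. The estimator uses the constants defining $\Theta_J$, and we have not shown that the pilot can be computed efficiently. We also do not know whether a Gaussian process posterior attains these rates.

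## Appendix A: Technical details

### A.1 Regularity conditions

Fix $K\ge2$, $\beta>K+2$, and a constant $L$ that is sufficiently large in terms of $K$ and $\beta$.

**A1** $\|a_j\|=1$, $\|f_j\|_{C^\beta[-1,1]}\le L$, $\max_{|t|\le1/2}|f_j'(t)|\ge1/L$, and $1/L\le\sigma\le L$.

**A2** $p=0$ outside $\mathcal B$, and $L^{-1}e^{-1/(1-\|x\|)}\le p(x)\le L$ for $\|x\|<1$.

**A3** $J^{-1}\|F(x)-F(x')\|^2\ge L^{-2}\|x-x'\|^2$ for $x,x'\in\mathcal B$.

**A4** Call variable $j$ *active* at $x$ if $|f_j'(a_j^\top x)|\ge1/L$. At every $x\in\mathcal B$ there is a set $B$ of $K$ active variables such that $(a_k)_{k\in B}$ has smallest singular value at least $1/L$. For each $k\in B$ there are $l(k)\in B\setminus\{k\}$ and an active variable $j(k)$ such that
$$
a_{j(k)}=\sum_{l\in B}c_la_l\quad\text{with}\quad|c_k|,\ |c_{l(k)}|\ge1/L .
$$
We call these variables a *frame* at $x$.

**A5** (only for statements about a particular factor $k$) The loadings obey $Q$, and (2) holds. For every $S$ in that intersection, $|R_Q(S)|^{-1}\sum_{j\in R_Q(S)}a_ja_j^\top$ has $|S|$ eigenvalues of size at least $1/L$.

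We use three classical facts.

*Jackson's theorem* (Bagby, Bos and Levenberg, 2002). If $\|m\|_{C^\beta(\mathbb R^K)}\le1$, there is a polynomial $G$ of degree at most $n$ with $|\partial^\gamma(G-m)|\le Cn^{|\gamma|-\beta}$ on $[-4,4]^K$ for all $|\gamma|<\beta$.

*The Bernstein–Walsh inequality.* If $G$ has degree at most $n$ and $|G|\le1$ on $[-4,4]^K$, then $|G(z+\zeta)|\le(1+\|\zeta\|)^{Cn}$ for $z\in[-3,3]^K$ and $\zeta\in\mathbb C^K$.

*The Bohr–Favard inequality.* A function on $\mathbb R$ that is bounded by 1 and has spectrum outside $(-w,w)$ has an $n$-fold primitive bounded by $2w^{-n}$.

### A.2 Proofs

#### Identifiability

**Lemma 1.** *For each $\epsilon>0$ there are $n_0$ and $\epsilon_0>0$, independent of $J$, with the following property. If the mixed moments of $Y$ of order at most $n_0$ under $\theta,\tilde\theta\in\Theta_J$ differ by at most $\epsilon_0$, then $\max_j\|\tilde F_j-F_j\circ O\|_{C^1(\mathcal B)}\le\epsilon$ for some orthogonal $O$.*

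*Proof.* Otherwise there are counterexamples $(\theta_n,\tilde\theta_n)$, with $J_n$ variables, whose moments of order at most $n$ differ by at most $1/n$. By A1 the quadruples $(a_j,f_j,\tilde a_j,\tilde f_j)$ lie in a compact set, with the $C^2$ topology on links. Along a subsequence, the set of quadruples of the $n$-th pair converges in Hausdorff distance to a compact set $\mathcal P$. We may assume that the variances and factor laws converge as well. By A2 both limiting laws have support $\mathcal B$. Write $(G,\tilde G)$ for the two surfaces of an element of $\mathcal P$.

Take finitely many distinct elements of $\mathcal P$. They are limits of distinct variables, so the limiting vectors $(G_l(x)+\sigma\xi_l)_l$ and $(\tilde G_l(\tilde x)+\tilde\sigma\xi_l)_l$ have equal moments, and hence equal laws. The log moment generating function of one coordinate is $\sigma^2t^2/2+O(t)$, so $\sigma=\tilde\sigma$. Deconvolving and taking supports shows that $(G_l)_l$ and $(\tilde G_l)_l$ have the same range on $\mathcal B$.

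By compactness, each $z\in\mathcal B$ has a point $\Gamma(z)\in\mathcal B$ with $G(\Gamma(z))=\tilde G(z)$ for all elements of $\mathcal P$, and conversely. By A1 and A3, $\sup_{\mathcal P}|G(x)-G(x')|$ lies between $\|x-x'\|/L$ and $L\|x-x'\|$, and likewise for $\tilde G$. Thus $\Gamma$ is a bi-Lipschitz bijection of $\mathcal B$. It preserves the interior by invariance of domain.

Fix an interior point $z$. Taking limits in A4 gives a frame in $\mathcal P$ at $\Gamma(z)$. For $k\in B$ the link $f_k$ is locally invertible, so near $z$ we have $a_k^\top\Gamma(z')=h_k(\tilde a_k^\top z')$ with $h_k\in C^2$. Hence $\Gamma$ is $C^2$ there, with invertible derivative. It follows that the $t_k=\tilde a_k^\top z'$ are coordinates and that $h_k'\ne0$. For $j=j(k)$,
$$
f_j\Big(\sum_{l\in B}c_lh_l(t_l)\Big)=\tilde f_j\Big(\sum_{l\in B}\tilde c_lt_l\Big).
$$
The left side has nonzero derivatives in $t_k$ and $t_{l(k)}$. Taking their ratio shows that $h_k'(t_k)/h_{l(k)}'(t_{l(k)})$ is constant, so $h_k$ is affine.

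Thus $\Gamma$ is locally affine, hence affine. It maps $\mathcal B$ onto itself, so it is orthogonal. The Hausdorff convergence now contradicts the choice of the sequence. ∎

**Proof of Theorem 1.** Let $\epsilon\to0$ in Lemma 1 and use compactness of the orthogonal group. The links are nonconstant, so $\tilde a_j=\pm O^\top a_j$. Under A5, $O^\top$ preserves $\mathbb R^S=\operatorname{span}\{e_l:l\in S\}$ for every $S$ in (2). It therefore preserves their intersection $\mathbb Re_k$. ∎

#### Upper bounds in Theorems 2 and 3

For Theorem 2 take $d=K$ and $\omega=\omega_A/C_0$. For Theorem 3 take $d=K-1$ and $\omega=\omega_f/C_0$. In both cases $\omega\to\infty$ uniformly in $J$. Put
$$
\delta=\omega^{-\beta},\qquad\Lambda=\Lambda(\omega),\qquad\lambda=1+\omega^2/J\le\Lambda .
$$
Since $\Lambda(\omega)^{C_0}\le\Lambda(C_0\omega)$, (5) gives
$$
\Lambda^{C_0}\,\omega^{K-d}/N\le\delta^2. \tag{6}
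$$
Fix radii $\rho<\rho_3<\rho_2<\rho_1<1$ and a number $q>K$ with $q(\beta-K-2)\ge2K+4\beta$.

The remaining constants are chosen in this order: the radii in Lemma 6, a small $\epsilon_1$, the $\epsilon$ of Lemma 1, and finally $C_0$. The exponents of $\Lambda$ below do not depend on $C_0$, so (6) absorbs them all.

Moment inequalities of high order and a union bound over $(J+1)^{n_0}$ monomials show that, with probability at least $1-C/N$, all empirical moments in Step 1 are within $\epsilon_0/4$ of their means. We use tolerance $\epsilon_0/2$ there. On this event a pilot exists and Lemma 1 applies to it. The losses of our estimator are bounded and $1/N\le\delta^2$, so we may condition on such a pilot. After rotating the true coordinates, $\max_j\|\tilde F_j-F_j\|_{C^1}\le\epsilon$.

**Lemma 2.** *The pilot determines $D\le C$ parcels, each of size at least $cJ$, and a polynomial $\pi$ from a fixed finite list, such that $\|u-\mathrm{id}\|_{C^1(\mathcal B)}\le\epsilon_1$.*

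*Proof.* By compactness, the variables can be split into at most $D_0=D_0(K,\beta,L)$ groups within which the gradients $\nabla\tilde F_j$ differ uniformly by at most $1/(4L)$. The parcels are the groups of size at least $J/(2D_0L^4)$.

The other groups contribute at most $\|x-x'\|^2/(2L^2)$ to the left side of A3. So for any $x,x'$ some parceled variable has $|\tilde F_j(x)-\tilde F_j(x')|\ge\|x-x'\|/(2L)$. Consequently $\|W\tilde F(x)-W\tilde F(x')\|\ge\|x-x'\|/(4L)$.

Maps with this property and bounded $C^\beta$ norm form a $C^1$-compact family of embeddings of $\mathcal B$. Each has a $C^1$ left inverse. By Weierstrass approximation, each has a polynomial left inverse up to an error below $\epsilon_1/2$ in $C^1$. This is an open condition, so finitely many polynomials serve the whole family. Now take $\epsilon\le\epsilon_1$ small enough in terms of this list. ∎

It follows that $u$ is a diffeomorphism onto its image. The density of $u(x)$ is bounded, and is bounded below on a fixed neighborhood of $\mathcal B_{\rho_1}$. By Whitney's extension theorem we may regard $m_j$ as a function on $\mathbb R^K$ with $\|m_j\|_{C^\beta}\le C$. Also $\|m_j-\tilde F_j\|_{C^1(\mathcal B_{\rho_1})}\le C(K,L)\epsilon_1$.

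Consider a polynomial $\psi(y)$ that depends only on $(y_j,Wy)$, for some $j$. Say that it has *envelope* $b$ if
$$
|\psi(F(x)+\zeta)|\le b(x)\,(1+|\zeta_j|)^2(1+\|W\zeta\|)^{C\omega}\qquad(x\in\mathcal B,\ \zeta\in\mathbb C^J).
$$
Since $\pi$ comes from a finite list,
$$
1+\|\Pi(F(x)+\zeta)-u(x)\|\le(1+\|W\zeta\|)^C. \tag{7}
$$
By Bernstein–Walsh, $G\circ\Pi$ therefore has envelope 1 whenever $G$ has degree $O(\omega)$ and $|G|\le1$ on $[-4,4]^K$.

**Lemma 3.** *Let $\psi$ have envelope $b$.*

(i) *$\Delta\psi$ has envelope $C\lambda b$.*

(ii) *If $|t|\lambda\le1$, then $|H_t\psi(F(x))|\le Cb(x)$ and $|(H_t\psi-\psi)(F(x))|\le C|t|\lambda b(x)$.*

(iii) *If $0\le v\le2L^2$, then $\{\mathrm E(|H_{-v}\psi(Y)|^q\mid x)\}^{1/q}\le C\Lambda^Cb(x)$.*

*Proof.* We have $\|W\|\le CJ^{-1/2}$, and $\Delta\psi$ is a sum of second derivatives in at most $D+1$ orthonormal directions. Cauchy's estimate on circles of radius $\lambda^{-1/2}$ gives (i).

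For (ii), bound the last factor of the envelope by $\exp(C\omega\sqrt{|t|}\,\|W\xi\|)$, which has bounded moments. Then use $\partial_tH_t\psi=H_t\Delta\psi/2$ and (i).

For (iii), write $H_{-v}\psi(Y)=\mathrm E_\xi\psi(F(x)+\varepsilon+i\sqrt v\,\xi)$. Since $D$ is bounded, it suffices to show
$$
\sup_{r\ge0}\,(1+Cr/\sqrt J)^{C\omega}e^{-r^2/4}\le\Lambda^{C'}.
$$
If $\omega\le J$, the left side is at most $e^{C\omega^2/J}$, and $\Lambda\ge2^{\omega^2/J}$. If $\omega>J$, use $1+Cr/\sqrt J\le\sqrt{\omega/J}\,(1+Cr/\sqrt\omega)$. The left side is then at most $(\omega/J)^{C\omega}e^{C\omega}$, and $\Lambda\ge\max(2,\omega/J)^\omega$. ∎

**Lemma 4.** $\|\lambda(\hat v-\sigma^2)\|_{L^q}\le C\delta$.

*Proof.* Let $Z=\sup_{v,G}|(\mathbb P_2-\mathrm E)H_{-v}\psi_G|$. The tensor Chebyshev coefficients of a member of $\mathcal G$ are at most $C(1+|\gamma|)^{-K-2}$, a summable sequence. So each summand of $\psi_G$ is a combination of fixed polynomials $\psi$ with bounded envelope, with coefficients dominated by a fixed summable sequence. For each such $\psi$,
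$$
\sup_v|(\mathbb P_2-\mathrm E)H_{-v}\psi|\le|(\mathbb P_2-\mathrm E)\psi|+\int_0^{2L^2}|(\mathbb P_2-\mathrm E)H_{-v}\Delta\psi|\,dv .
$$
Lemma 3 and Rosenthal's inequality give $\|Z\|_{L^q}\le C\Lambda^CN^{-1/2}$.

Next we bound the mean in (3), with $t=\sigma^2-v$. Put $r(y)=y-G(\Pi(y))$. The derivatives of $G_j$ up to order four are polynomials bounded on $[-4,4]^K$, so $\Delta^2(r_j^2)$ has bounded envelope. Hence, at $y=F(x)$ and for $|t|\lambda\le1$,
$$
H_t\psi_G=\psi_G+\tfrac t2\Delta\psi_G+O(t^2).
$$
The Jacobian of $r$ is the identity minus a matrix of rank at most $K$. Its squared Frobenius norm is therefore at least $J-K$, and
$$
\tfrac12\Delta\psi_G=\frac1J\sum_j\big(\|\nabla r_j\|^2+r_j\Delta r_j\big)\ge c-C\psi_G^{1/2}.
$$
Let $t_1=c_1/\lambda$ with $c_1$ small. For $0\le t\le t_1$ these displays give $H_t\psi_G\ge ct$, for every $G$.

For $t>t_1$, the nonnegative function $r_j^2$ depends on at most $D+1$ linear forms. Comparing Gaussian densities gives $H_tr_j^2\ge(t_1/t)^{(D+1)/2}H_{t_1}r_j^2$. Therefore
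$$
\mathrm{RSS}(v)\ge c\lambda^{-(D+3)/2}(\sigma^2-v)-Z\qquad(0\le v\le\sigma^2).
$$
For $-t_1\le t<0$, choose $G_j\in\mathcal G$ within $C\delta$ of $m_j$ by Jackson's theorem. Then $\psi_G(F(x))\le C\delta^2$, and the same expansion gives
$$
\mathrm{RSS}(v)\le C\delta^2-c(v-\sigma^2)+Z\qquad(\sigma^2\le v\le\sigma^2+t_1).
$$
Since $\delta^2=o(t_1)$, these bounds give $|\hat v-\sigma^2|\le C(\delta^2+\lambda^{(D+3)/2}Z)$ when $Z\le ct_1$. When $Z>ct_1$ the same inequality is trivial. Now use $\lambda\delta\le1$, $\lambda\le\Lambda$ and (6). ∎

The errors of $\hat m_j$ at single points can be much larger than $\delta$, but their averages are not. The next definition records this.

Call a nonrandom signed measure $\nu$ on a bounded subset of $\mathbb R^K$ *admissible* if $|\nu|$ gives mass at most $r^d$ to every ball of radius $r$. Bounded densities are admissible up to a constant factor. When $d=K-1$, so are bounded densities on a hyperplane.

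Let $\phi$ be nonrandom with bounded $C^2$ norm, and let $\mathcal E$ be an event. Call $\hat\phi$ *accurate* for $\phi$ on $\mathcal E$ if
$$
\|\hat\phi-\phi\|_{C^1}\le C\delta^{1/2}\ \text{ on }\mathcal E,\qquad
\mathrm E\,1_{\mathcal E}\Big|\int(\hat\phi-\phi)\,d\nu\Big|^2\le C\delta^2\ \text{ for all admissible }\nu .
$$

**Lemma 5.** *On the domain $\mathcal B_{\rho_1}$, $\hat m_j$ is accurate for $m_j$ on an event $\mathcal E_j$ with $\Pr(\mathcal E_j^c)\le C\delta^2$.*

*Proof.* Both $\kappa(t)$ and $\omega t\kappa(t)$ are bounded on $[-4,4]$. Apply Bernstein–Walsh to them and use $1+\omega|t|\le(1+\omega|t+\zeta|)(1+|\zeta|)^\omega$. This gives
$$
|\kappa(t+\zeta)|\le C(1+\omega|t|)^{-1}(1+|\zeta|)^{C\omega}\qquad(|t|\le3,\ \zeta\in\mathbb C).
$$
By (7), for $u_0\in\mathcal B$ the polynomials in Step 3 have envelope
$$
b_{u_0}(x)=C\omega^K(1+\omega\|u(x)-u_0\|)^{-2\beta-2K}.
$$
By Cauchy's estimate, their $u_0$-derivatives of order $l\le2$ have envelope $C\omega^lb_{u_0}$. Note that $\mathrm Eb_{u_0}\le C$ and $b_{u_0}\le C\omega^K$.

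*Approximation error.* Let $\Sigma,s_j$ be the means of these polynomials evaluated at $F(x)$, and let $m_j^\circ$ be the entry $\gamma=0$ of $\Sigma^{-1}s_j$. We have $\mathcal K\ge0$, and $\mathcal K\ge c\omega^K$ on $\mathcal B_{1/\omega}$. Hence $\Sigma\succeq cI$ on $\mathcal B_{\rho_1}$. Moreover $\Sigma,s_j=O(1)$, with gradients $O(\omega)$.

The map $m_j\mapsto m_j^\circ$ reproduces polynomials of degree below $\beta$. Subtracting the Taylor polynomial of $m_j$ at the point considered gives
$$
|m_j^\circ-m_j|\le C\delta,\qquad\|\nabla(m_j^\circ-m_j)\|\le C\omega\delta. \tag{8}
$$

*Uniform error.* Given $\hat v$, each entry of $\hat\Sigma-\Sigma$ and $\hat s_j-s_j$ is a bias plus a centered average $X(u_0)$. Suppose $\lambda|\hat v-\sigma^2|\le1$. By (3) and Lemma 3(ii), the bias and $\omega^{-1}$ times its gradient are at most $C\lambda|\hat v-\sigma^2|$.

By Lemma 3(iii), Rosenthal's inequality and (6),
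$$
\|\omega^{-l}\nabla^lX(u_0)\|_{L^q}\le C\Lambda^C(\omega^K/N)^{1/2}\le C\omega^{K/2}\delta\qquad(l\le2).
$$
Sobolev's inequality on cubes of side $1/\omega$ then gives
$$
\mathrm E\sup_{\mathcal B_{\rho_1}}\big(|X|+\omega^{-1}\|\nabla X\|\big)^q\le C\omega^K(\omega^{K/2}\delta)^q .
$$
Let $\mathcal E_j$ be the event that these suprema and $\lambda|\hat v-\sigma^2|$ are all at most $\delta^{1/2}/\omega$. By Markov's inequality and Lemma 4,
$$
\Pr(\mathcal E_j^c)\le C\omega^{K-q(\beta-K-2)/2}\le C\delta^2 .
$$
Together with (8), this proves the $C^1$ bound.

*Averaged error.* On $\mathcal E_j$, linearizing $\hat\Sigma^{-1}\hat s_j$ expresses $\hat m_j-m_j$ as a combination of the centered averages with bounded nonrandom coefficients, plus $O(\delta+\lambda|\hat v-\sigma^2|)$. Lemma 4 controls the last term.

For admissible $\nu$, the function $\bar b=\int b_{u_0}\,d|\nu|(u_0)$ satisfies $\bar b\le C\omega^{K-d}$ and $\mathrm E\bar b\le C$. Given $\hat v$, the $\nu$-integral of the centered part is an average of independent centered terms. Its variance is at most
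$$
C\Lambda^C\,\mathrm E\bar b^2/N\le C\Lambda^C\omega^{K-d}/N\le C\delta^2. \qquad∎
$$

Accuracy is preserved by three operations.

(a) An integral of an accurate estimate against a bounded nonrandom density is accurate, viewed as a constant function.

(b) A smooth function of accurate estimates, which may also depend smoothly on position, is accurate. Indeed the quadratic Taylor remainder is $O(\delta)$.

(c) If $\hat\Gamma$ is accurate for a bi-Lipschitz diffeomorphism $\Gamma$ of a ball or cube, then $\hat\phi\circ\hat\Gamma$ and $\hat\Gamma^{-1}$ are accurate on slightly smaller domains. This follows from
$$
\hat\phi\circ\hat\Gamma-\phi\circ\Gamma=(\hat\phi-\phi)\circ\Gamma+(\nabla\phi\circ\Gamma)^\top(\hat\Gamma-\Gamma)+O(\delta),
$$
$$
\hat\Gamma^{-1}-\Gamma^{-1}=-\{(\nabla\Gamma)^{-1}(\hat\Gamma-\Gamma)\}\circ\Gamma^{-1}+O(\delta),
$$
because bi-Lipschitz maps and bounded multipliers preserve admissibility up to constants. In (b) and (c), the $C^1$ bounds follow from the chain rule.

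Fix $j$. Let $\mathcal E$ be the intersection of $\mathcal E_j$ with the events of the boundedly many frame variables used in Step 4. Then $\Pr(\mathcal E^c)\le C\delta^2$.

**Lemma 6.** *There is an alignment $T$, determined by the pilot and $\theta$ and independent of $j$, such that on the domain $\mathcal B_{\rho_3}$, $\check F_j$ is accurate for $F_j\circ T$ on $\mathcal E$.*

*Proof.* *Local domains.* Take a pilot frame at $z_\alpha\in\mathcal B_{\rho_2}$. The Jacobian of $\tilde F_B$ at $z_\alpha$ has smallest singular value at least $L^{-2}$. At the corresponding point, the derivatives of $\tilde F_{j(k)}\circ\tilde F_B^{-1}$ in directions $k$ and $l=l(k)$ have modulus at least $L^{-3}$.

Each $m_j$ is $C^1$-close to $\tilde F_j$. So there are radii $r_1<r_0$, depending only on $K,L,\rho$, with the following properties for all small $\epsilon_1$.

- $m_B$ is bi-Lipschitz on the ball of radius $r_0$ about $z_\alpha$.
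- Its image contains the double of a cube $I$ of fixed size centered at $\tilde F_B(z_\alpha)$.
- It maps the ball $V_\alpha$ of radius $r_1$ about $z_\alpha$ into the concentric half of $I$.
- The function $g=m_{j(k)}\circ m_B^{-1}$ satisfies $|\partial_kg|,|\partial_lg|\asymp1$ on $I$.

By (c), $\hat g$ is accurate for $g$.

*The target of (4).* The distortion cancels, since $g=F_{j(k)}\circ F_B^{-1}$. Invertibility of the Jacobian of $F_B$ shows that the true $(a_k)_{k\in B}$ form a basis and that each $f_k$ has a local inverse $h_k$. Therefore
$$
g(y)=f_{j(k)}\Big(\sum_{k'\in B}c_{k'}h_{k'}(y_{k'})\Big),\qquad\frac{\partial_kg}{\partial_lg}=\frac{c_kh_k'(y_k)}{c_lh_l'(y_l)} .
$$
Define $\tau_k$ by (4) with $g$ in place of $\hat g$. It is an affine function of $h_k$, and $|\tau_k'|\asymp1$. Since $h_k\circ m_k=a_k^\top u^{-1}$, the map $\Psi_\alpha=(\tau_k\circ m_k)_{k\in B}$ is a well-conditioned affine function of $u^{-1}$.

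*The error of (4).* Put $e=\hat g-g$. On $\mathcal E$,
$$
\frac{\partial_k\hat g}{\partial_l\hat g}-\frac{\partial_kg}{\partial_lg}=\frac{\partial_ke}{\partial_lg}-\frac{\partial_kg\,\partial_le}{(\partial_lg)^2}+O(\delta).
$$
In particular $\|\hat\tau_k-\tau_k\|_{C^1}\le C\delta^{1/2}$. Multiply by $\chi$, and integrate over $y_{-k}$ and over $y_k$ from $t_0$ to $t$. Integrate by parts in $y_k$ and $y_l$, then average over $t_0\in I_k$. This gives
$$
(\hat\tau_k-\tau_k)(t)=\int\chi(y_{-k})\frac{e}{\partial_lg}(t,y_{-k})\,dy_{-k}+\int_Iw_t(y)e(y)\,dy+O(\delta),
$$
with $w_t$ nonrandom and uniformly bounded.

If $\nu$ is admissible on $I$, then its $k$-th marginal times Lebesgue measure in $y_{-k}$ is admissible up to a constant. For $d=K$ this holds because the marginal has bounded density, and for $d=K-1$ because it has bounded mass. So $y\mapsto\hat\tau_k(y_k)$ is accurate. By (c), $\hat\Psi_\alpha$ is accurate for $\Psi_\alpha$ on $V_\alpha$.

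*Matching the local maps.* Choose boundedly many centers $z_\alpha$ whose balls of radius $r_1/2$ cover $\mathcal B_{\rho_2}$. Order them so that each such ball meets an earlier one, indexed by $\alpha'$. Replace $\hat\Psi_1$ by the affine function of it that is closest to the identity in $L^2(V_1)$. Then successively replace $\hat\Psi_\alpha$ by the affine function of it that is closest to $\hat\Psi_{\alpha'}$ in $L^2(V_\alpha\cap V_{\alpha'})$.

Each overlap contains a ball of radius $r_1/2$, so the Gram matrices are well conditioned. Rules (a) and (b) show that accuracy is preserved. Applied to the targets $\Psi_\alpha$, the same operations produce a single map $\Psi=T^{-1}\circ u^{-1}$ with $T$ affine. The first fit puts $T$ within $C(K,r_1)\epsilon_1$ of the identity, so $T$ is an alignment for small $\epsilon_1$.

A fixed partition of unity now gives $\hat\Psi$, accurate for $\Psi$ on $\mathcal B_{\rho_2}$. By (c), $\hat m_j\circ\hat\Psi^{-1}$ is accurate for $m_j\circ\Psi^{-1}=F_j\circ T$. ∎

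**Proof of the upper bounds.** By A1 for the pilot, $\|\nabla\tilde F_j\|\ge1/L$ at some point of $\mathcal B_{1/2}$. Let $\chi_j$ be a smooth probability density on a small ball of fixed radius about it. Then
$$
\int(F_j\circ T)\nabla\chi_j=-\int\chi_j\nabla(F_j\circ T)
$$
is a multiple of $M^\top a_j$ with norm at least $c$. Let $\bar a_j$ be its unit vector. By (a) and (b), $\mathrm E\,1_{\mathcal E}\|\hat a_j-\bar a_j\|^2\le C\delta^2$.

In Step 5 use $|t|\le\rho$ and discs of radius $\rho_3-\rho$. A rotation within $C\|\hat a_j-\bar a_j\|$ of the identity carries the disc defined by $\bar a_j$ to the disc defined by $\hat a_j$. The function $F_j\circ T$ and its gradient are constant on the former disc. Hence
$$
\|\hat F_j-F_j\circ T\|_{C^1(\mathcal B_\rho)}\le C\delta^{1/2}\quad\text{on }\mathcal E. \tag{9}
$$
For small $\epsilon_1$ and large $N$, the replacement by the pilot therefore does not occur on $\mathcal E$. Taking $d=K$ proves the upper bound in Theorem 2.

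When $d=K-1$, the uniform measure on the disc defined by $\bar a_j$ is admissible up to a constant. On $\mathcal E$ the functions $\check F_j$ and $\hat f_j$ are Lipschitz, so replacing $\bar a_j$ by $\hat a_j$ costs at most $C\|\hat a_j-\bar a_j\|$. Off $\mathcal E$ the error is bounded. Thus
$$
\sup_{z\in\mathcal B_\rho}\mathrm E|\hat F_j(z)-F_j(Tz)|^2\le C\delta^2, \tag{10}
$$
which proves the upper bound in Theorem 3. ∎

#### Lower bounds in Theorems 2 and 3

Let $\sigma=1$. For $j<J$ let $f_j(t)=t$, with $a_j$ cycling through $e_1,\dots,e_K,K^{-1/2}(1,\dots,1)^\top$. These variables ensure A3 and A4. Let $F_J(x)=x_1+V(x)$, and let $\mu(x)$ be the linear mean vector obtained when $V=0$. The symbols $\omega$, $\delta$ and $n$ are chosen afresh in each construction.

Let $p_0\propto\exp\{-1/(1-\|x\|^2)\}$ on $\mathcal B$. Cauchy's estimate on circles of radius $c(1-\|x\|^2)$ gives
$$
|\partial_1^kp_0|\le\frac{C^kk!\,p_0^{3/4}}{(1-\|x\|^2)^k}\le(Ck^2)^kp_0^{1/2}\qquad(k\ge1).
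$$

**Lemma 7.** *Let $P$ be the law of $Y$ in such a model, with $p\ge p_0/3$ and $|V|\le1$. For bounded $g$ with $\int g^2dP\le1$, expand*
$$
\mathrm Eg(\mu(x)+ve_J+\varepsilon)=\sum_{r\ge0}\varphi_r(x)v^r .
$$
*Then $\int p_0|\varphi_r|\le C$ for all $r$. There is also a constant $C_1\ge1$ with the following property. Let $n\ge0$ be an integer and $w\ge C_1(n^2+\sqrt{nJ})$. If $\psi$ is bounded and each section $\psi(\cdot,x_2,\dots,x_K)$ has spectrum outside $(-w,w)$, then*
$$
\Big|\int\psi\,p_0\,\varphi_r\Big|\le Ce^{-n}\|\psi\|_\infty .
$$

*Proof.* Put $b(x)^2=\mathrm E_P(g^2\mid x)$. The function $\varphi(y)=\mathrm Eg(y+\varepsilon)$ is entire. By Cauchy–Schwarz, $|\varphi(F(x)+\zeta)|\le b(x)e^{\|\zeta\|^2/2}$ for $\zeta\in\mathbb C^J$.

Since $\|\partial_1\mu\|\le\sqrt J$, Cauchy's estimate with radius 1 in $v$ and radius $\sqrt{k/J}$ in $x_1$ gives $|\partial_1^k\varphi_r|\le C(C\sqrt{kJ})^kb$. Also $\int p_0^{1/2}b\le C$. Leibniz's rule yields
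$$
\|\partial_1^n(p_0\varphi_r)\|_{L^1}\le C\{C(n^2+\sqrt{nJ})\}^n .
$$
Integrate by parts $n$ times in $x_1$ and apply the Bohr–Favard inequality. ∎

We use the identity $\chi^2(P',P)^{1/2}=\sup_g|\int g\,d(P'-P)|$, with $g$ as in Lemma 7.

**Proof of the lower bound in Theorem 2.** With $\omega=\omega_A$ and a small constant $c_0$, set
$$
n=\lfloor\log\Lambda(\omega)\rfloor,\quad w=C_1(\omega+n^2),\quad\delta=c_0w^{-\beta},\quad\ell=\Big\lceil\frac{\log N}{\log\omega}\Big\rceil,\quad\eta=\frac{c_0\delta}{\ell^3}.
$$
Since $n\le\omega^2/J$, Lemma 7 applies with this $n$ and $w$. Define
$$
V^\pm(x)=\pm\big[\eta x_2+\delta\cos\{w(x_1\pm\eta x_2)\}\big].
$$
Then $x_1+V^\pm$ is an increasing function of $x_1\pm\eta x_2$ and satisfies A1. The angle between the two loading vectors is of order $\eta$.

Both models use the same factor density $p\propto p_0(1+\Upsilon)$, where $\vartheta$ is uniform on $[0,2\pi]$ and
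$$
\Upsilon(x)=2\sum_{k=1}^\ell\frac{\mathrm E\,\mathcal T_k(\cos\vartheta-\eta x_2/\delta)}{\cos(kw\eta x_2)}\,\cos(kwx_1).
$$
We have $\mathrm E\,\mathcal T_k(\cos\vartheta)=0$, $|\mathcal T_k'|\le Ck^2$ on $[-1-k^{-2},1+k^{-2}]$, and $\ell w\eta\le1$. Hence $|\Upsilon|\le Cc_0\le1/2$ for $|x_2|\le1$. So $p_0/3\le p\le3p_0$ and A2 holds.

Fix $x_2$, and let $\langle\cdot\rangle$ denote the average in $x_1$ over one period. For $0\le k\le\ell$ and either sign,
$$
\big\langle(1+\Upsilon)\,\mathcal T_k(\cos\{w(x_1\pm\eta x_2)\})\big\rangle=\mathrm E\,\mathcal T_k(\cos\vartheta-\eta x_2/\delta).
$$
By linearity the same holds for every polynomial of degree at most $\ell$ in place of $\mathcal T_k$. In particular,
$$
\langle(1+\Upsilon)(V^\pm)^r\rangle=(\pm\delta)^r\,\mathrm E\cos^r\vartheta\qquad(r\le\ell),
$$
and this does not depend on the sign. Thus for $r\le\ell$ the function $(1+\Upsilon)\{(V^-)^r-(V^+)^r\}$ has spectrum outside $(-w,w)$ in $x_1$. For every $r$ it is bounded by $3(2\delta)^r$.

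Now
$$
\int g\,d(P_--P_+)=\sum_{r\ge1}\int p\,\{(V^-)^r-(V^+)^r\}\varphi_r .
$$
Lemma 7 gives $\chi^2(P_-,P_+)^{1/2}\le C\delta e^{-n}+C(2\delta)^{\ell+1}$. By (5), the first term is at most $Cc_0N^{-1/2}$. The second is at most $C/N$. For small $c_0$, the laws of the two samples are within $1/2$ in total variation.

Let $\mathcal A_\pm$ be the event that, for some alignment, an estimator has $\sin\angle(\hat a_j,M^\top a_j^\pm)\le c'\eta$ for $j=1,\dots,K+1,J$. Suppose both events occur, with matrices $M_\pm$. Then $M_+^{-\top}M_-^\top$ maps each of these $a_j^-$ to within angle $Cc'\eta$ of the line through $a_j^+$.

The first $K+1$ variables force this matrix to be within $Cc'\eta$ of a multiple of the identity, the multiple being bounded away from zero. For small $c'$, variable $J$ then gives a contradiction. So $\mathcal A_+$ and $\mathcal A_-$ are disjoint, and one of them has probability at most $3/4$ under its own model. Hence $\mathcal R_A\ge c\eta^2$. Since $n\le\log N$, this is the stated bound. ∎

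**Proof of the lower bound in Theorem 3.** Suppose an estimate is within $\epsilon$ in $L^2(\mathcal B_\rho)$ of two such models on variables $1,\dots,K,J$, under alignments $T,T'$. The linear variables give $\|T-T'\|_{L^2(\mathcal B_\rho)}\le C\epsilon$. Since the surfaces are Lipschitz and $T\mathcal B_\rho\supset\mathcal B_{1/2}$, it follows that $\|V-V'\|_{L^2(\mathcal B_{1/2})}\le C\epsilon$. It therefore suffices to find hypotheses that are separated in this norm and cannot be reliably distinguished. Put $\omega=\omega_f$ and $\Lambda=\Lambda(\omega)$.

*Case 1: $\Lambda\le N^{1/4}$.* Then $\omega^{2\beta+1}\ge N^{3/4}$, so $\omega^{4\beta}\ge N$. Take $p=p_0$, $n=\lfloor\log\Lambda\rfloor$, $w=2C_1\omega$ and $\delta=c_0w^{-\beta}$. For large $N$ we have $n^2\le\omega$, so Lemma 7 applies.

Let $\psi_0$ be a Meyer wavelet. It is a real Schwartz function with orthonormal integer translates and spectrum outside $(-2,2)$. For sign vectors $\varsigma$, put
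$$
V_\varsigma(x)=\delta\sum_{|l|\le w/8}\varsigma_l\,\psi_0(wx_1-l).
$$
These models satisfy A1. Let $P_0$ be the model with $V=0$. Use the second bound of Lemma 7 for $r=1$ and the first for $r\ge2$. By (5),
$$
N\chi^2(P_\varsigma,P_0)\le CN(\delta^2e^{-2n}+\delta^4)\le Cc_0^2\,\omega .
$$
The Varshamov–Gilbert bound gives $e^{cw}$ sign vectors whose functions are $c\delta$-separated in $L^2(\mathbb R)$. Their norms outside $[-1/4,1/4]$ are $o(\delta)$, so they remain separated on $\mathcal B_{1/2}$. For small $c_0$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives $\mathcal R_f\ge c\delta^2$.

*Case 2: $\Lambda>N^{1/4}$.* Take $p\propto(1-\|x\|^2)^{K/2}$. Put $n=\lceil C_2\omega\rceil$, $w=(2\lceil\beta\rceil+1)n+2K+1$, $\delta=c_0w^{-\beta}$, and
$$
V^\pm(x)=\pm\delta(1-x_1^2)^{\lceil\beta\rceil}\,\mathcal T_w(x_1).
$$
Bernstein's inequality $|\mathcal T_w^{(k)}(t)|\le C_kw^k(1-t^2)^{-k/2}$ shows that A1 holds. The two functions are $c\delta$-separated on $\mathcal B_{1/2}$.

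The laws of $(x,V^+(x))$ and $(x,V^-(x))$ have equal moments up to total degree $n$. Even powers of $V^\pm$ agree, so consider an odd power $r$. Integrating out $x_2,\dots,x_K$ leaves
$$
\int_{-1}^1G(t)\,\mathcal T_w(t)^r\,(1-t^2)^{-1/2}dt,
$$
where $G$ is a polynomial of degree below $w$. This vanishes because $\mathcal T_w^r$ is a combination of $\mathcal T_w,\mathcal T_{3w},\dots,\mathcal T_{rw}$.

For $|g|\le1$, the entire function $(x,v)\mapsto\mathrm Eg(\mu(x)+ve_J+\varepsilon)$ is bounded by $\exp(CJ\|\mathrm{Im}(x,v)\|^2)$. For every $s>0$, its Chebyshev coefficients on $[-1,1]^{K+1}$ are therefore at most $C\exp(CJ\sinh^2s-s|\gamma|)$.

Take $s=\frac12\log(1+\omega/J)$. Then $J\sinh^2s\le\frac14\log\Lambda$, and $s\ge1/\omega$ for large $N$. Truncating the expansion at total degree $n$ leaves a uniform error of at most
$$
C\omega^{K+1}\Lambda^{C-C_2/4}\le N^{-2}
$$
for a large constant $C_2$. By moment matching, the two laws of $Y$ are within $2N^{-2}$ in total variation. The laws of the samples are thus within $2/N$, and $\mathcal R_f\ge c\delta^2$.

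In both cases $\delta\asymp\omega_f^{-\beta}$. ∎

**The thresholds.** From $1+\omega^2/J\le\Lambda(\omega)\le e^{\omega^2/J}$ and (5),
$$
c\min\big(J^{1/2},N^{1/(2\beta)}\big)\le\omega_A\le(NJ)^{1/(2\beta+2)}. \tag{11}
$$
The left inequality shows that the bounds in Theorem 2 match when $J\ge N^\alpha$, and that $\mathcal R_A=O(1/N)$ when $J\gtrsim N^{1/\beta}$.

If $J=o(N^{1/\beta})$ along a subsequence, the right inequality gives $\omega_A=o(N^{1/(2\beta)})$. Where $\omega_A\ge N^{1/(4\beta)}$, the lower bound is of order $\omega_A^{-2\beta}$. Elsewhere it is at least $cN^{-1/2}(\log N)^{-6}$. So $N\mathcal R_A\to\infty$ along the subsequence.

Inequality (11) also holds for $\omega_f$, with $2\beta+1$ in place of $2\beta$. This gives the threshold in Theorem 3. ∎

#### Factor scores

**Proof of Theorem 4.** Use the notation of the upper bound with $d=K-1$. By the analogue of (11) for $\omega_f$, we have $J\delta^2\to0$. Let $T$ be the alignment of Lemma 6. The point $z=T^{-1}x$ is a fixed distance from the boundary of $\mathcal B_\rho$, and is nonrandom given the pilot. By (10), the vector $e=F(x)-\hat F(z)$ has $\mathrm E\|e\|^2\le CJ\delta^2\to0$.

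Put $\Phi(h)=\hat F(z+h/\sqrt J)-\hat F(z)$. The replacement rule in Section 2.3 and A3 for the pilot give $\|\Phi(h)-\Phi(h')\|\asymp\|h-h'\|$. The vector $\hat h=\sqrt J(\hat z-z)$ minimizes
$$
\|\Phi(h)\|^2-2\langle\varepsilon+e,\Phi(h)\rangle .
$$
The noise $\varepsilon$ is independent of $\hat F$. Dudley's entropy bound gives $\mathrm E\sup_{\|h\|\le r}|\langle\varepsilon,\Phi(h)\rangle|\le Cr$. Applying this on dyadic shells gives $\hat h=O_p(1)$.

Let $\mathcal D=J^{-1/2}\nabla F(x)M$, whose singular values are bounded above and below. By (9) and the bounds on $\Pr(\mathcal E^c)$, the map $h\mapsto\Phi(h)-\mathcal Dh$ has Lipschitz constant $o_p(1)$ on bounded sets. By the entropy bound again, the criterion equals $\|\mathcal Dh\|^2-2\langle\varepsilon,\mathcal Dh\rangle+o_p(1)$ uniformly on such sets. Hence
$$
T\hat z-x=\{\nabla F(x)^\top\nabla F(x)\}^{-1}\nabla F(x)^\top\varepsilon+o_p(J^{-1/2}).
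$$
The leading term is exactly $\mathcal N(0,\mathcal I(x)^{-1})$, and the eigenvalues of $\mathcal I(x)$ are of order $J$. This proves the first claim.

For each $S$ in (2), let $\hat P_S$ project onto the top $|S|$ eigenvectors of $\sum_{j\in R_Q(S)}\hat a_j\hat a_j^\top$. We have $\mathrm E\|\hat a_j-\bar a_j\|^2\le C\delta^2$. By A5 and the Davis–Kahan theorem, $\hat P_S$ is within $O_p(\delta)$ of the projection $P_S$ onto $M^\top\mathbb R^S$.

By (2), the matrix $\sum_S(I-P_S)$ has kernel $\mathbb RM^\top e_k$. Its other eigenvalues are bounded below because $M$ is well conditioned. Let $\hat w$ be a unit eigenvector for the smallest eigenvalue of $\sum_S(I-\hat P_S)$. Then $\alpha_1\hat w=M^\top e_k+O_p(\delta)$, with $\alpha_1=\pm\|M^\top e_k\|$. Taking $\alpha_0=(z_0)_k$ gives
$$
\alpha_1\hat w^\top\hat z+\alpha_0=(T\hat z)_k+o_p(J^{-1/2}),
$$
and the second claim follows from the first. ∎
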